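# Computational Collapse of Recursively Trained Diffusion Models: Sharp Lower Bounds and a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Khelifa, Turner and Venkataramanan showed that a diffusion model retrained on fresh data and its own samples converges to an explicit limit, and stays near it if every training error is small. This leaves open whether errors that are small on clean data can be kept small inside the loop. We show that in polynomial time they cannot. Assuming that learning parity with noise is hard, for every fresh-data proportion $\alpha<1$ we construct smooth distributions whose scores are learned efficiently from clean samples, with negligible error. After one round of exact but truncated sampling, no efficient learner gets closer to the data, or to the ideal limit, than a sampler that ignores its training set. The bound is in Wasserstein-2 distance and has the optimal constant. If each round minimizes the denoising loss as well as polynomial time allows, the second and later models generate white noise, even with annealed truncation. For data learnable by statistical queries, we find the exact threshold for such a failure. It is $\alpha=1/(1+e^{t_0})$, where $t_0$ is the truncation time, and it is determined by the complex zeros of the recursion's transfer polynomial.

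## 1 Introduction

Generative models can deteriorate when they are trained on the output of their predecessors, an effect known as *model collapse* [3, 4]. The standard remedy is real data: under regularity conditions, retraining is stable if the first model is accurate and real samples are frequent enough [5]. Particular estimators can fail even with real data present [6, 7]. Known lower bounds for arbitrary learners are statistical [8, 9] or involve adversarial replay [10]. In binary classification with a fixed share of real labels, for example, synthetic labels cost at most a logarithmic factor in sample size [8].

For diffusion models, Khelifa, Turner and Venkataramanan bounded the propagation of errors [2] and then identified the limit of the recursion [1]. Their robustness theorem takes the training errors as given. They propose combining it with score-learning bounds to obtain end-to-end guarantees [1, Section 6]. We study how far this is possible for learners that run in polynomial time.

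**Setting.** We use the recursion of [1]. Let $p$ be the data distribution on $\mathbb R^d$, fix $\alpha\in(0,1)$, and put $\hat p^0=p$. In round $N$, the model $\hat p^{N+1}$ is trained from scratch on samples from

$$q_N=\alpha p+(1-\alpha)\hat p^N .$$

The origin of a sample is not revealed. Sampling stops at a truncation time $t_0>0$, so perfect training returns $\mathcal U_{t_0}q_N$, where $\mathcal U_t$ is the Ornstein–Uhlenbeck (OU) semigroup. We write $p_N^\star$ and $q_N^\star$ for these error-free iterates, and $p_\infty^\star$ and $q_\infty^\star$ for their limits. Theorem 5.2 of [1] gives

$$\limsup_{N\to\infty}\mathcal W_2(\hat p^N,p^\star_\infty)\le\frac{\sup_N\delta_N}{1-\sqrt{1-\alpha}\,e^{-t_0/2}},\qquad \delta_N=\mathcal W_2(\hat p^{N+1},\mathcal U_{t_0}q_N).\tag{1}$$

Our question concerns the errors $\delta_N$:

> *If $p$ is easy to learn from clean samples, can an efficient learner keep the recursion near $p_\infty^\star$, at least when the first model is perfect and $\alpha$ is close to one?*

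**Sources of hardness.** Computational barriers are known for learning generators [11], estimating scores [12] and sampling by denoising [13]. In those examples the difficulty is already present for clean data. Here the recursion must create it, and its only means is a little Gaussian noise. We know of no earlier computational lower bound for model collapse.

Several ingredients are classical. Parities are easy to learn without noise and believed hard with it [14, 15]. Graphs of pseudorandom functions are hard to generate [11]. Placing a cryptographic key in rare examples is a device from [16, 17]. Comparing a denoiser with the best polynomial-time denoiser follows [13]. Outside $L^2(\gamma)$, the OU generator can have non-real spectrum [18, 19].

**Contributions.**

- **Collapse at every fresh-data proportion.** One perfect generation can make an easy family of distributions useless to all efficient learners, for any $\alpha<1$ and any $t_0\ge1/d$. A sampler that uses no data attains our lower bound (Theorem 3.1 and Corollary 3.2).
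- **The trajectory of optimal efficient training.** For this family, the best efficient learners follow the error-free recursion for one round. They then follow the error-free recursion of white noise (Theorem 3.3).
- **A sharp spectral threshold.** Learnability by statistical queries survives round $N$ if an explicit polynomial has no zero in $|z|\le e^{-t_0}$. It can be lost completely if there is a zero in the interior of this disc (Theorem 4.1 and Corollary 4.2).

**Organization.** Section 2 fixes the model and the assumptions. Section 3 treats general efficient learners, and Section 4 treats statistical queries. The constructions and proofs are in the appendices.

**Notation.** Asymptotics are for $d\to\infty$ with $\alpha$ fixed. A quantity is *negligible* if it is $d^{-\omega(1)}$, and a probability is *overwhelming* if its complement is negligible. We write $\gamma_j=\mathcal N(0,I_j)$ and $\gamma=\gamma_d$. The standard normal distribution function is $\Phi$, the coordinatewise product is $\odot$, and $\mu(\phi)=\int\phi\,d\mu$. For a set of coordinates $I$, let $\Pi_I(y)=\prod_{i\in I}\operatorname{sgn}y_i$.

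## 2 Background

**Forward diffusion and ages.** Put $\rho_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Then $\mathcal U_tp$ is the law of $X_t=\rho_tX+\sigma_tZ$, with $X\sim p$ and $Z\sim\gamma$ independent. The dual operator is $P_t\phi(x)=\mathbb E\phi(\rho_tx+\sigma_tZ)$.

An *age* is an independent random time $G\ge0$, and $\mathcal U_Gp$ is the law of $X_G$. Take $\mathbb P(G=jt_0)=\alpha(1-\alpha)^{j-1}$ for $j\ge1$. Theorems 3.1 and 4.1 of [1] then read

$$p_\infty^\star=\mathcal U_Gp,\qquad p_N^\star=\mathcal U_{G\wedge Nt_0}\,p.\tag{2}$$

Error-free iterates with round-dependent truncation also have the form $\mathcal U_Gp$. Throughout, truncation times lie between $1/d$ and a constant.

**Networks and reverse-time generation.** A *network* is a polynomial-size circuit $s(x,t)$, clipped so that $|s(x,t)|\le B(1+|x|)$ with $B=2d^2$. The true scores of our examples obey this bound for $t\ge1/d$ (Appendix A.1). With $T=d$, the score loss is

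$$\mathcal L_q(s)=\int_{t_0}^T\mathbb E\,|s(X_t,t)-\nabla\log\mathcal U_tq(X_t)|^2\,dt,\qquad X\sim q.$$

The denoising loss $\mathcal D_q(s)=\int_{t_0}^T\mathbb E|s(X_t,t)+Z/\sigma_t|^2dt$ differs from it by a constant independent of $s$ [20]. The model defined by $s$ is the exact law at time $t_0$ of the reverse SDE with score $s$, started from $\gamma$ at time $T$.

**Efficient learners.** An *efficient learner* is a randomized polynomial-size circuit that reads independent samples and outputs a network or a sampler. A *sampler* is any randomized polynomial-size circuit with values in $\mathbb R^d$, and we identify it with its law. This includes any network combined with a polynomial-time solver and post-processing. Real numbers are handled with polynomially many bits, and we suppress the exponentially small effects of rounding.

**Regularity conditions.** We consider families $\{p_\theta\}$ indexed by sign strings of length $O(d)$. A family is *regular* if its members have second moment $(1+o(1))d$, have polynomial Fisher information, and satisfy (A1)–(A4) of [1]. The latter conditions additionally require a smooth positive density with $dp_\theta/d\gamma\in L^2(\gamma)$.

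A family is *learnable from clean data* if both of the following hold:

- for every $\theta$, one efficient learner recovers $\theta$ from samples of $p_\theta$ with overwhelming probability;
- from $\theta$ one can efficiently build a sampler for $p_\theta$ and a network with negligible $\mathcal L_{p_\theta}$.

For such a family, the first diffusion model is within negligible total variation distance of $p_1^\star$, by (8) below.

**Hardness assumptions.** We use two standard assumptions, both against polynomial-size circuits.

**(H1)** One-way functions exist.

**(H2)** Learning parity with noise (LPN) is hard at noise rate $(1-\alpha)/2$. That is, for a uniform secret $I\subset[h]$, samples $(a,e\,\Pi_I(a))$ are indistinguishable from uniform ones. Here $a\in\{\pm1\}^h$ is uniform and $e$ is an independent sign with mean $\alpha$.

Assumption (H2) implies (H1) [14], and (H1) implies the existence of pseudorandom functions [21, 22].

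## 3 Collapse at Every Fresh-Data Proportion

**A benchmark that uses no data.** Let $p$ have second moment $M$. Coupling through the same $(X,Z,G)$, and using $(1-\rho_t)^2+\sigma_t^2\le t$, gives

$$\mathcal W_2^2(\mathcal U_Gp,p)\le\max(M,d)\,\mathbb EG,\qquad \mathcal W_2^2\big(\mathcal U_Gp,\operatorname{Law}(\sigma_GZ)\big)\le M\,\mathbb Ee^{-G}.\tag{3}$$

The law of $\sigma_GZ$ does not depend on $p$. For a regular family, call a training law $q_\theta$ *useless* if no efficient learner improves on this benchmark. Precisely, for uniform $\theta$, the sampler $\mu$ returned by any efficient learner on samples of $q_\theta$ must satisfy, with overwhelming probability,

$$\mathcal W_2(\mu,\mathcal U_{G'}p_\theta)\ge\Big(\sqrt{\mathbb Ee^{-G'}}-o(1)\Big)\sqrt d\qquad\text{uniformly over all ages }G'.\tag{4}$$

By (3), the constant in (4) cannot be increased. Our first result is proved in Appendix C.1.

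**Theorem 3.1 (One perfect generation makes the data useless).** *Fix $\alpha\in(0,1)$ and assume (H2). There is a regular family $\{p_\theta\}$, learnable from clean data, such that*

$$\alpha p_\theta+(1-\alpha)\,\mathcal U_Gp_\theta$$

*is useless for every age $G\ge1/d$. In particular, $q_N^\star$ is useless for every $N\ge1$ and every truncation schedule.*

Almost all the mass of $p_\theta$ lies in a *payload*, a pseudorandom code whose scores can be computed at every noise level from a key. The remaining mass $1/d$ is a *carrier*, a standard Gaussian conditioned on one parity of its signs. This parity reveals the key by linear algebra.

A long parity consists of high Hermite modes, so truncation erases it and leaves a plain Gaussian. Fresh and synthetic carrier samples then combine into an LPN instance. The payload is barely affected by truncation, but without the key it cannot be learned.

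Substituting (2) into (3) and (4) gives the following comparison with [1].

**Corollary 3.2 (Distance from the ideal limit).** *Fix $t_0>0$ and put $c=\alpha e^{-t_0}/(1-(1-\alpha)e^{-t_0})$. For the family of Theorem 3.1,*

$$\mathcal W_2(p_\infty^\star,p_\theta)\le(1+o(1))\sqrt{d\,t_0/\alpha}.$$

*Let $\theta$ be uniform, and let $\mu$ be learned efficiently from $q_N^\star$, where $1\le N\le\infty$. With overwhelming probability:*

1. $\mathcal W_2(\mu,p_\theta)\ge(1-o(1))\sqrt d$;
2. $\mathcal W_2(\mu,p_\infty^\star)\ge(\sqrt c-o(1))\sqrt d$;
3. $\delta_N=\mathcal W_2(\mu,\mathcal U_{t_0}q_N^\star)\ge(\sqrt c-o(1))\sqrt d$.

For example, take $\alpha=0.99$, $t_0=10^{-3}$ and $d$ large. The ideal limit is within $0.032\sqrt d$ of the data, while every efficient second model is at distance at least $0.999\sqrt d$ from both. Thus no guarantee for efficient learning on clean data implies a useful bound on the errors in (1).

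### 3.1 The trajectory of optimal efficient training

Once a round fails, the training law is no longer $q_N^\star$, and fresh data might repair the damage. We now follow the actual recursion.

Call round $N$ *optimal* if it uses an efficient learner whose expected loss $\mathbb E\mathcal D_{q_N}(s)$ exceeds that of each other efficient learner by at most a negligible amount. The expectation covers a uniform $\theta$, the earlier rounds and the training samples. In this subsection, generated samples are projected onto the ball of radius $d$. This keeps losses polynomially bounded and has a negligible effect on the error-free iterates.

**Theorem 3.3 (Collapse to white noise).** *Consider the family of Theorem 3.1, under (H2), with any truncation schedule. There is a law $\bar p$, independent of $\theta$ and invariant under sign changes of individual coordinates, for which the following holds. Let $\bar p_N$ be the error-free iterates with data $\bar p$. Optimal learners exist in every round. If all rounds are optimal, then*

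$$\mathbb E\,\mathrm{TV}(\hat p^1,p_1^\star)\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(\hat p^N,\bar p_N)$$

*are negligible, for each fixed $N\ge2$.*

The proof is in Appendix C.2. From the second model on, the formulas of [1] describe the recursion with $p_\theta$ replaced by $\bar p$. A fixed truncation time leads toward the collapse distribution of white noise, and annealing leads toward white noise itself. Recovery does not occur because each collapsed model supplies the Gaussian samples that hide the key from its successor.

**Remark 3.4 (What the hardness depends on).** The obstruction is computational. Exhaustive search recovers $\theta$ from $d^3$ samples of any $q_N^\star$ (Appendix C.1). Marking the fresh samples would also restore efficient learning.

The accuracy of the first model matters too. If its total variation error is $\epsilon$, a learner with $n$ samples escapes (4) with probability at most $n\epsilon$ plus a negligible term. Some such condition is necessary: a model could spend inverse-polynomial probability on a sample that spells out $\theta$. Passing the weights to the next learner could have the same effect.

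## 4 A Spectral Threshold for Statistical Queries

The clean learner in Theorem 3.1 solves linear equations over $\mathbb F_2$. We now ask whether the same failure can affect data that are learned by taking averages.

A *statistical query* to $p$ with tolerance $\epsilon$ specifies $\phi:\mathbb R^d\to[-1,1]$ and receives $p(\phi)$ up to error $\epsilon$ [15, 23]. This model covers gradient descent with bounded gradients known to inverse-polynomial accuracy. In this section $\alpha$, $t_0$ and $N\ge1$ are fixed.

**The transfer polynomial.** The error-free training law is $q_N^\star=A_N(\mathcal U_{t_0})p$, where

$$A_N(z)=\alpha\sum_{j=0}^{N-1}(1-\alpha)^jz^j+(1-\alpha)^Nz^N.\tag{5}$$

A Hermite mode of degree $n$ is multiplied by $A_N(e^{-nt_0/2})\in[\alpha,1]$. The Hermite analysis of [1] therefore shows no loss beyond a factor $\alpha$. Learnability depends instead on the smallest modulus $\beta_N$ of a complex zero of $A_N$ (proof in Appendix C.3).

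**Theorem 4.1 (Complex zeros determine learnability).**

*(i) Suppose $\beta_N>e^{-t_0}$. There is a constant $C=C(\alpha,t_0,N)$ such that, for every $p$ with second moment at most $M$, any query to $p$ with tolerance $\epsilon<1$ can be answered by one query to $q_N^\star$ with tolerance*

$$C^{-1}\big(\epsilon/(M+d)\big)^C.$$

*The new query does not depend on $p$ and can be evaluated by Monte Carlo with polynomial overhead.*

*(ii) Suppose $\beta_N<e^{-t_0}$ and assume (H1). There is a regular family, learnable from clean data, for which $q_N^\star$ is useless. Its parameter is recovered from $p_\theta$ by $O(d)$ nonadaptive queries of tolerance $\Omega(d^{-2})$.*

Part (i) is unconditional. Part (ii) applies to all efficient learners, whether or not they use statistical queries.

The carrier in (ii) is a ladder of Gaussian mixtures whose $j$th rung has amplitude proportional to $e^{jt_0/2}$. Truncation moves each rung down by one, and the key becomes invisible below the lowest rung. A signal with weights $z^j$ is thus an approximate eigenvector of $\mathcal U_{t_0}$ with eigenvalue $z$. Its fresh and synthetic copies cancel when $A_N(z)=0$. The second moment of the ladder involves $\sum_j(|z|e^{t_0})^j$, which explains the radius $e^{-t_0}$.

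**Corollary 4.2 (Critical fresh-data proportion).** *Let $\alpha_c=1/(1+e^{t_0})$. If $\alpha>\alpha_c$, case (i) holds for every $N$. If $\alpha<\alpha_c$, case (ii) holds for $N=1$.*

Indeed, $|A_N(z)-\alpha|\le(1-\alpha)|z|$ on the unit disc, and $\beta_1=\alpha/(1-\alpha)$. As $t_0\downarrow0$, the threshold increases to $1/2$.

This failure is confined to early rounds. Since

$$(1-(1-\alpha)z)A_N(z)=\alpha+(1-\alpha)^{N+1}z^N(1-z),$$

case (i) holds as soon as $2(1-\alpha)^{N+1}<\alpha$.

## 5 Discussion and Future Work

Truncation moves a distribution only slightly, but it can remove the feature that made the distribution learnable. A large share of fresh data, a perfect first model and annealed truncation together do not prevent this. An efficient end-to-end version of (1) needs more than learnability from clean data. Along the error-free recursion, learnability by statistical queries is enough above $\alpha_c$ and is not enough below it.

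**Future directions and limitations.** The lower bounds rest on (H1) or (H2), and the families are designed to be hard. We make no claim that image data behave this way. Theorem 3.3 fixes the number of rounds before letting $d\to\infty$, and Theorem 4.1 leaves the boundary case $\beta_N=e^{-t_0}$ open. It would also be useful to know whether the zeros of $A_N$ slow down gradient training in natural data models.

## A Preliminary Results

### A.1 Scores and relative entropy

The score is $\nabla\log\mathcal U_tq(x)=\sigma_t^{-2}\,\mathbb E[\rho_tX-x\mid X_t=x]$. The posterior reweights $q$ by a decreasing function of $|\rho_tX-x|$, which can only lower the mean of that quantity. Hence

$$|\nabla\log\mathcal U_tq(x)|\le\frac{|x|+\mathbb E_q|X|}{\sigma_t^2}.\tag{6}$$

This is at most $B(1+|x|)$ when $t\ge1/d$ and $\mathbb E_q|X|\le d$.

All our drifts have linear growth, so Girsanov's theorem applies [24, Section 3.5], as in [25]. Compare the true reverse process of $q$ on $[t_1,T]$ with the reverse process that has score $s$ and starts from $\pi$. The relative entropy of their path laws is

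$$\mathrm{KL}(\mathcal U_Tq\,\|\,\pi)+\frac12\int_{t_1}^T\mathbb E\,|s(X_t,t)-\nabla\log\mathcal U_tq(X_t)|^2dt.\tag{7}$$

By data processing, the model $\hat p$ defined by $s$ satisfies

$$\mathrm{KL}(\mathcal U_{t_0}q\,\|\,\hat p)\le\tfrac12\mathcal L_q(s)+e^{-T}\big(\mathbb E_q|X|^2+d\big).\tag{8}$$

If the second process is the true reverse process of $q'$, the two path laws share their forward kernel. Then (7) equals the relative entropy at time $t_1$, and

$$\int_{t_1}^T\mathbb E\,|\nabla\log\mathcal U_tq'(X_t)-\nabla\log\mathcal U_tq(X_t)|^2dt\le2\,\mathrm{KL}(\mathcal U_{t_1}q\,\|\,\mathcal U_{t_1}q').\tag{9}$$

### A.2 A superpolynomial security margin

Put $h=\lfloor d/8\rfloor$, and take a pseudorandom function $F_K:\{\pm1\}^h\to\{\pm1\}^d$ with key $K\in\{\pm1\}^h$. We use a standard diagonal argument (compare [26]).

Let $S(d)$ be the largest integer $S\le2^d$ such that no circuit of size at most $S$ has advantage above $1/S$ against $F_K$. Under (H2), require the same against LPN in dimension $h$. Then $S(d)=d^{\omega(1)}$. Otherwise, polynomial-size circuits would have inverse-polynomial advantage for infinitely many $d$. Set

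$$k=\big\lfloor\min\{\tfrac12\log_2S(d),\ \log^2d\}\big\rfloor,\qquad m=d-k.$$

Then $2^{-k}$ is negligible. Call circuits of size $2^k\operatorname{poly}(d)$ *admissible*. Their size is eventually below $S(d)$, so their advantage against $F_K$, and under (H2) against LPN, is negligible.

Padding inputs and truncating outputs, we regard $F_K$ as a map $\{\pm1\}^k\to\{\pm1\}^m$. In a reduction, randomness independent of $\theta$ can be fixed in advance by averaging. In particular, ages need not be efficiently samplable.

## B Intermediate Results

### B.1 The payload

Let $r=\lfloor\sqrt{\log_2d}\rfloor$ and $\ell=2^r=d^{o(1)}$. Split $[m]$ into $\lceil m/\ell\rceil$ blocks of length at most $\ell$. Index the coordinates of each block by distinct elements $a\in\mathbb F_{2^r}$.

Define $\Xi\in\{\pm1\}^m$ by giving each block the entries $(-1)^{\operatorname{Tr}f(a)}$, where $f$ is an independent uniform polynomial of degree less than $r$. The blocks are independent, and each takes at most $2^{r^2}\le d$ values. Any $r$ entries of a block are independent fair signs. The support $\mathcal C$ of $\Xi$ satisfies $\log|\mathcal C|\le r^2\lceil m/\ell\rceil=o(d)$.

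Write $x=(u,y)\in\mathbb R^k\times\mathbb R^m$ and put $R=d^{1/4}$. For $F:\{\pm1\}^k\to\{\pm1\}^m$, define

$$\nu_{F,v}=\operatorname{Law}(Rv,\ F(v)\odot\Xi),\qquad\nu_F=2^{-k}\sum_v\nu_{F,v}.$$

Let $\bar\nu$ be uniform on $\{\pm R\}^k\times\{\pm1\}^m$. Both of our families have the form

$$p_\theta=\mathcal U_\tau\big[(1-w)\,\nu_{F_K}+w\,\gamma_k\otimes\lambda_\theta\big],\qquad w=1/d,\quad\tau=d^{-5},\tag{10}$$

where $\theta$ contains $K$. The carrier $\lambda_\theta$ is a law on $\mathbb R^m$ with the following property.

**(C)** Its second moment is $O(d\log d)$, and $d\lambda_\theta/d\gamma_m\in L^2(\gamma_m)$. Given $\theta$, one can efficiently sample it and evaluate $\log\mathcal U_t\lambda_\theta$ and its gradient.

Any such family is regular and can be sampled from $\theta$. Its second moment is $(1+o(1))d$ because $kR^2=o(d)$. Smoothing gives a smooth positive density with Fisher information at most $d/\sigma_\tau^2=O(d^6)$. The smoothed payload is a finite mixture of Gaussians of variance below $1$, so its density ratio lies in $L^2(\gamma)$.

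The *label* $V$ of a sample is $v$ if the sample descends from $\nu_{F,v}$, and is $0$ otherwise.

**Proposition B.1 (Scores from the key).** *Under (C), one can efficiently build from $\theta$ a network with negligible $\mathcal L_{p_\theta}$, uniformly in $\theta$ and $t_0\ge1/d$.*

*Proof.* Define $t_*$ by $t_*+\tau=\frac14\log d$. We use one formula on each side of $t_*$.

*Times $t\le t_*$.* Given $V$, the vector $u$ is independent of $y$. It equals $\rho_{t+\tau}RV$ plus Gaussian noise of variance at most $1$ per coordinate. Since $\rho_{t+\tau}R\ge d^{1/8}$, rounding $u/(\rho_{t+\tau}R)$ gives an estimate $\hat V$ with

$$\mathbb P(\hat V\ne V\mid V)\le2k\,e^{-d^{1/4}/8}.\tag{11}$$

The network returns the score of the component with label $\hat V$, or zero if $\hat V$ is not a label. A payload component factorizes over $u$ and the blocks, with at most $d$ Gaussian terms per block. Its score is therefore efficiently computable. The same holds for the carrier by (C).

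The true score is the conditional expectation, given $X_t$, of the score of component $V$. By Jensen's inequality and (6), the mean squared error is at most

$$4B^2\,\mathbb E\big[(1+|X_t|)^2\mathbf 1_{\hat V\ne V}\big].$$

This is negligible by (11), the Gaussian tails of $u$, and the conditional independence of $u$ and $y$.

*Times $t>t_*$.* Let $p'$ be (10) with $\bar\nu$ in place of $\nu_{F_K}$. The network returns the score of $\mathcal U_tp'$, which is a mixture of a product law and the carrier. By (9), the loss on $[t_*,T]$ is at most $2\,\mathrm{KL}(\mathcal U_{t_*}p_\theta\|\mathcal U_{t_*}p')$. By convexity and additivity of relative entropy, it suffices to bound the divergence of one block for a fixed label $v$.

Write $\rho^2=d^{-1/4}$, $\sigma^2=1-\rho^2$ and $g(y)=\tanh(\rho y/\sigma^2)$. For a sign $\xi$, the density of $\mathcal N(\rho\xi,\sigma^2)$ relative to its average over both signs is $1+\xi g(y)$. The density ratio of the block is therefore

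$$\sum_I\mathbb E\big[\Pi_I(F_K(v)\odot\Xi)\big]\prod_{i\in I}g(y_i),$$

where $I$ ranges over subsets of the block. The products are orthogonal under the reference law, and the coefficients vanish for $1\le|I|\le r$. Also $\mathbb Eg^2\le\rho^2/\sigma^4\le2d^{-1/4}$. Thus

$$\mathrm{KL}\le\chi^2\le\sum_{j>r}\big(2\ell d^{-1/4}\big)^j=d^{-\Omega(r)}.$$

This is negligible because $r\to\infty$. ∎

### B.2 Learning without the key

Consider a training law

$$q_\theta=a\,\mathcal U_H\nu_{F_K}+(1-a)\,\eta_\theta,$$

where the weight $a$ and the age $H\ge\tau$ do not depend on $\theta$. We say that $q_\theta$ *hides the key* if $\eta_\theta$ can be replaced by a law $\eta$ independent of $\theta$ without being detected. Precisely, for uniform $\theta$, every admissible circuit that receives $K$ and polynomially many labelled samples must have negligible advantage in detecting the replacement.

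**Proposition B.2 (Hidden keys).** *Suppose that (C) holds and $q_\theta$ hides the key.*

*(a) Efficient circuits cannot distinguish samples of $q_\theta$ from samples of $\bar q=a\,\mathcal U_H\bar\nu+(1-a)\eta$.*

*(b) The law $q_\theta$ is useless.*

*Proof.* Consider an admissible circuit that receives the full table of $F_K$ and $n=\operatorname{poly}(d)$ labelled samples. The table can be computed from $K$ at admissible cost, so replacing $\eta_\theta$ by $\eta$ has a negligible effect. After this replacement, the whole input can be generated with oracle access to $F_K$. Replacing $F_K$ by a uniformly random function $F$ therefore also has a negligible effect. Call the result the *ideal experiment*.

*(a)* In the ideal experiment, two samples share a nonzero label with probability at most $n^22^{-k}$. Given distinct labels, their vectors $F(V)\odot\Xi$ are independent and uniform. The samples are thus within negligible total variation distance of $\bar q^{\otimes n}$.

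*(b)* Let $\mathcal V$ be the set of labels in the training sample, and let $\mu$ be the learned sampler. Define $\varepsilon$ by $\varepsilon^2m/2=\log|\mathcal C|+2k$, so that $\varepsilon\to0$. Put

$$\mathcal B=\Big\{(u,y):\ \langle y,F(v)\odot\xi\rangle>\varepsilon\sqrt m\,|y|\ \text{ for some }v\in\{\pm1\}^k\setminus\mathcal V,\ \xi\in\mathcal C\Big\},$$

with $F=F_K$ in the real experiment.

Draw one point from $\mu$. In the ideal experiment, given this point and $\mathcal V$, the values $F(v)$ with $v\notin\mathcal V$ are still uniform. By Hoeffding's inequality and a union bound, the point lies in $\mathcal B$ with probability at most

$$2^k|\mathcal C|\,e^{-\varepsilon^2m/2}\le e^{-k}.$$

An admissible circuit can run the learner, draw the point and test membership in $\mathcal B$. For the test, it enumerates $v$ and maximizes over $\xi$ one block at a time. Hence $\mathbb E\mu(\mathcal B)$ is negligible in the real experiment too. By Markov's inequality, $\mu(\mathcal B)\le1/d$ with overwhelming probability.

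Fix such an outcome and an age $G'$, and write $D=\mathcal W_2(\mu,\mathcal U_{G'}p_\theta)$. We may assume $D^2\le d$, since otherwise (4) holds. Couple $(u,y)\sim\mathcal U_{G'}p_\theta$ and $(u',y')\sim\mu$ optimally. Then $\mathbb E|y'|^2\le5d$ for large $d$.

Extend the coupling to include the variables $G',V,\Xi,Z$ that generate $(u,y)$. When $V\ne0$,

$$y=\rho_{G'+\tau}\sqrt m\,\mathbf e+\sigma_{G'+\tau}Z,\qquad \mathbf e=\frac{F_K(V)\odot\Xi}{\sqrt m},$$

where $Z\sim\gamma_m$ is independent of the unit vector $\mathbf e$. The event that $V\notin\mathcal V\cup\{0\}$ and $(u',y')\notin\mathcal B$ has probability at least $1-3/d$. On this event,

$$\rho_{G'+\tau}\sqrt m\le|y-y'|+\varepsilon|y'|+|\langle Z,\mathbf e\rangle|.$$

Taking $L^2$ norms over the event gives

$$\sqrt{m\big(e^{-\tau}\,\mathbb Ee^{-G'}-3/d\big)_+}\le D+\varepsilon\sqrt{5d}+1.$$

This is (4), uniformly in $G'$. ∎

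## C Proofs

### C.1 Proof of Theorem 3.1

Let $\theta=(K',K)\in\{\pm1\}^{2h}$, and put

$$I_\theta=\{i\le2h:\theta_i=-1\}\cup\{2h+1,\dots,m\},\qquad\lambda_\theta=(1+\Pi_{I_\theta})\,\gamma_m.$$

For large $d$ we have $|I_\theta|\ge d/2$. Since $P_t$ is self-adjoint in $L^2(\gamma_m)$ and acts coordinatewise,

$$\mathcal U_t\lambda_\theta=\Big(1+\prod_{i\in I_\theta}\psi_t(y_i)\Big)\gamma_m,\qquad \psi_t(y)=2\Phi(\rho_ty/\sigma_t)-1.\tag{12}$$

Property (C) follows. By Proposition B.1, learnability from clean data reduces to recovering $\theta$.

*Recovering $\theta$.* Take $d^3$ clean samples and decode their labels using (11). Keep the carrier samples with $\min_i|y_i|\ge d^{-2}$. Each carrier coordinate is standard normal, so a carrier sample is discarded with probability at most $1/d$. With overwhelming probability, at least $d^2/2$ samples remain.

For these samples, $|\psi_\tau(y_i)|\ge1-e^{-\Omega(d)}$. By (12), each sign vector is within $e^{-\Omega(d)}$ in total variation of the uniform law on $\{\Pi_{I_\theta}=1\}$, a hyperplane in $\mathbb F_2^m$. That many uniform vectors span the hyperplane except with probability $2^{m-d^2/2}$. Gaussian elimination then gives $I_\theta$, and hence $\theta$.

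*Truncation erases the parity.* Two standard normals with correlation $e^{-t}$ have sign correlation $\frac2\pi\arcsin e^{-t}$. For $t\ge1/d$, the inequality $\arccos x\ge\sqrt{1-x^2}$ therefore gives

$$\gamma_1(\psi_t^2)=1-\frac2\pi\arccos e^{-t}\le1-\frac1{2\sqrt d}.$$

By (12), $\chi^2(\mathcal U_t\lambda_\theta\|\gamma_m)\le e^{-\sqrt d/4}$. The carrier part of $\alpha p_\theta+(1-\alpha)\mathcal U_Gp_\theta$, which has weight $w$, is thus within negligible total variation distance of

$$\gamma_k\otimes\mathcal U_\tau\big[(1+\alpha\,\Pi_{I_\theta})\gamma_m\big].\tag{13}$$

*Reduction from LPN.* The reduction chooses $K$ itself, and so knows $I_\theta\setminus[h]$. The LPN secret plays the role of $I_\theta\cap[h]$. Given a challenge sample $(a,b)$, set $(\xi_1,\dots,\xi_h)=a$, draw $\xi_{h+1},\dots,\xi_{m-1}$ uniformly, and put

$$\xi_m=b\prod_{i\in I_\theta,\ h<i<m}\xi_i.$$

Multiply these signs by independent half-normal magnitudes, apply $\mathcal U_\tau$, and prepend a draw from $\gamma_k$.

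If $b=e\,\Pi_{I_\theta\cap[h]}(a)$, then $\Pi_{I_\theta}(\xi)=e$ is independent of the first $m-1$ signs and has mean $\alpha$. The output then has law (13). If $b$ is uniform, the output has law $\gamma$. The reduction generates all other labelled samples from $K$.

By Appendix A.2, the training law hides the key, with $\eta=\gamma$. Proposition B.2(b) completes the proof. ∎

For Remark 3.4, note that under (13) the mean of $\Pi_{I_{\theta'}}$ is $\alpha-o(1)$ if $\theta'=\theta$, and zero otherwise. With $d^2/2$ carrier samples, Hoeffding's inequality and a union bound over $2^{2h}$ candidates show that $\theta$ maximizes the empirical mean with overwhelming probability.

### C.2 Proof of Theorem 3.3

Let $\bar p=\mathcal U_\tau[(1-w)\bar\nu+w\gamma]$ and $\bar q_N=\alpha\bar p+(1-\alpha)\bar p_N$. In each round, the losses use that round's truncation time. The laws $p_1^\star$ and $\bar p_N$ put negligible mass outside the ball of radius $d$, so projection does not affect the total variation estimates.

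*Round $0$.* The learner of Appendix C.1 has negligible expected score loss, because it fails with negligible probability and every network has polynomial loss. It is therefore optimal, and every optimal learner has negligible expected score loss. By (8) and Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\hat p^1,p_1^\star)$ is negligible.

*Round $N\ge1$.* Assume the assertion for $\hat p^N$. We first show that samples of $q_N$ are indistinguishable from samples of $\bar q_N$.

For $N=1$, this follows from Appendix C.1 and Proposition B.2(a). For $N\ge2$, we may replace $q_N$ by $\alpha p_\theta+(1-\alpha)\bar p_N$ at negligible cost. Since $\bar p_N$ contains $\gamma$ with weight $w$, this mixture contains (13) with weight $w$. Its other components are the fresh payload and smoothed copies of $\bar\nu$. The same LPN reduction shows that it hides the key, and the law $\bar q$ in Proposition B.2(a) is exactly $\bar q_N$.

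Now fix any efficient learner. Train it, draw an independent test point $X$, a Gaussian $Z$ and a uniform time $t$, and compute

$$|s(X_t,t)+Z/\sigma_t|^2.$$

This statistic is polynomially bounded when $|X|,|Z|\le d$. The complementary event contributes negligibly to its mean, by Gaussian tails and the projection. Indistinguishable inputs therefore give means that differ negligibly.

Compare three experiments: training and testing on $q_N$; training and testing on $\bar q_N$; and training on $q_N$ but testing on $\bar q_N$. The first and third are each indistinguishable from the second. So a network $s$ trained on $q_N$ satisfies

$$\mathbb E\mathcal D_{q_N}(s)=\mathbb E\mathcal L_{\bar q_N}(s)+c_N+\text{negligible},\tag{14}$$

where $c_N=\mathcal D_{\bar q_N}-\mathcal L_{\bar q_N}$ does not depend on the learner.

The law $\bar q_N$ is a known mixture of at most $N+2$ product laws. An efficient learner can ignore its samples and output the score of this mixture. By (14), that learner is optimal, and every optimal learner has negligible $\mathbb E\mathcal L_{\bar q_N}(s)$. Applying (8) to $\bar q_N$ shows that $\mathbb E\,\mathrm{TV}(\hat p^{N+1},\bar p_{N+1})$ is negligible. ∎

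### C.3 Proof of Theorem 4.1

**Part (i).** Write $q=q_N^\star$. Constants $C$ depend only on $\alpha,t_0,N$. Choose $b\in(1,e^{t_0})$ with $1/b<\beta_N$. By Cauchy's estimate, the $j$th Taylor coefficient of $1/A_N$ has modulus at most $Cb^j$. Let $Q$ be its Taylor polynomial of degree $J-1$, where $J\ge1$. Then

$$1-Q(z)A_N(z)=\sum_{j=J}^{J+N-1}g_jz^j,\qquad|g_j|\le Cb^J.$$

For a query $\phi$, put $g=\sum_jg_jP_{jt_0}\phi$. By duality,

$$p(\phi)=q\big(Q(P_{t_0})\phi\big)+p(g).\tag{15}$$

For a unit vector $v$, Gaussian differentiation gives

$$\partial_v^2P_t\phi(x)=\frac{\rho_t^2}{\sigma_t^2}\,\mathbb E\big[\phi(\rho_tx+\sigma_tZ)(\langle Z,v\rangle^2-1)\big].$$

Hence $\|\nabla^2g\|_{\mathrm{op}}\le\Delta:=C(be^{-t_0})^J$.

Let $\bar x$ be the mean of $p$. The mean of $q$ is $a\bar x$, where $a=A_N(e^{-t_0/2})\ge\alpha$, and its second moment is at most $M+d$. Taylor's theorem yields

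$$|p(g)-g(0)-\langle\nabla g(0),\bar x\rangle|\le\tfrac12\Delta M,$$

$$|q(g)-g(0)-a\langle\nabla g(0),\bar x\rangle|\le\tfrac12\Delta(M+d).$$

Combining these bounds with (15), the function

$$\Psi=Q(P_{t_0})\phi+g(0)+\frac{g-g(0)}a$$

satisfies $|q(\Psi)-p(\phi)|\le\Delta(M+d)/\alpha$ and $|\Psi|\le Cb^J$.

Since $be^{-t_0}<1$, the error is at most $\epsilon/2$ for some $J=O(1+\log((M+d)/\epsilon))$. It suffices to query $\Psi/(Cb^J)$ with tolerance $\epsilon/(2Cb^J)$, which has the stated size. Finally, $\Psi$ is a combination of $O(J)$ Gaussian averages of $\phi$ with polynomially bounded coefficients. Monte Carlo therefore evaluates it with polynomial overhead.

**Part (ii).** Let $A_N(z)=0$ with $\beta=|z|<e^{-t_0}$. Take $\theta=K$ and $J=\lceil\log^2d\rceil$. For $j\in\mathbb Z$ and $i\le h$, put

$$a_j=e^{jt_0/2}\sqrt{2\log d},\qquad I_i=\{i\}\cup\{h+1,\dots,m\},\qquad f_K=\frac1{2h}\sum_{i\le h}K_i\,\Pi_{I_i}.$$

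With $\xi$ uniform on $\{\pm1\}^m$, define a probability measure and a signed measure by

$$\pi_j=\mathbb E\,\mathcal N(a_j\xi,\mathrm{Id}),\qquad\zeta_j=\mathbb E\big[f_K(\xi)\,\mathcal N(a_j\xi,\mathrm{Id})\big].$$

Then $|\zeta_j|\le\pi_j/2$, the total mass of $\zeta_j$ is zero, and $\mathcal U_{t_0}\zeta_j=\zeta_{j-1}$. The carrier is

$$\lambda_K=\frac1\Sigma\sum_{j=0}^J\big(\beta^j\pi_j+\operatorname{Re}(z^j)\,\zeta_j\big),\qquad\Sigma=\sum_{j=0}^J\beta^j.$$

This is a finite mixture of Gaussians with identity covariance. Its second moment is $O(d\log d)$ because $\beta e^{t_0}<1$. It can be sampled by drawing $j$ and then drawing $\xi$ by rejection. The density of $\mathcal U_t\lambda_K$ is a sum of $O(hJ)$ explicit product functions. Thus (C) holds, and Proposition B.1 applies.

*Recovering $K$.* Use the queries

$$\phi_i(u,y)=\mathbf 1\{|u_1|<R/2\}\,\Pi_{I_i}(y),\qquad i\le h.$$

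Up to negligible error, the indicator selects the carrier. Under $\mathcal N(a\xi,\mathrm{Id})$, the mean of $\Pi_{I_i}$ is

$$\big(1-2\Phi(-a)\big)^{m-h+1}\,\Pi_{I_i}(\xi).$$

For $a=\rho_\tau a_j$ with $j\ge0$, the first factor is $1-o(1)$ uniformly, since $d\,\Phi(-\rho_\tau a_0)=O(1/\sqrt{\log d})$. Orthogonality of parities now gives

$$p_K(\phi_i)=\frac{wK_i}{2h}\Big((1-\beta)\operatorname{Re}\frac1{1-z}+o(1)\Big).$$

The real part exceeds $1/2$ because $|z|<1$. So a query of tolerance $c\,d^{-2}$, with $c>0$ small, determines $K_i$. By Hoeffding's inequality, $d^5$ clean samples answer all these queries with overwhelming probability.

*Cancellation in round $N$.* Write $A_N(z)=\sum_{n=0}^Nb_nz^n$, with $b_n\ge0$ and $\sum_nb_n=1$. Then

$$A_N(\mathcal U_{t_0})\sum_{j=0}^Jz^j\zeta_j=\sum_{l=-N}^{J}\Big(\sum_{n:\ 0\le l+n\le J}b_nz^{l+n}\Big)\zeta_l.\tag{16}$$

There are three ranges of $l$.

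- For $0\le l\le J-N$, the coefficient is $z^lA_N(z)=0$.
- For the $N$ indices $l>J-N$, its modulus is at most $\beta^{J-N}$, which is negligible.
- For the $N$ indices $l<0$, its modulus is at most $1$, and $\|\zeta_l\|_{L^1}\le\|\zeta_{-1}\|_{L^1}$.

The signed measure $\frac12(\mathcal N(a,1)-\mathcal N(-a,1))$ has $L^1$ norm $1-2\Phi(-a)$, and $\Phi(-a_{-1})=d^{-e^{-t_0}-o(1)}$. Therefore

$$\|\zeta_{-1}\|_{L^1}\le\big(1-2\Phi(-a_{-1})\big)^{m-h}\le\exp\big(-d^{\,1-e^{-t_0}-o(1)}\big).$$

Thus (16) has negligible $L^1$ norm. Taking real parts, the carrier part of $q_N^\star$ is within negligible total variation distance of

$$\gamma_k\otimes\mathcal U_\tau A_N(\mathcal U_{t_0})\Big(\Sigma^{-1}\sum_{j=0}^J\beta^j\pi_j\Big).$$

This law does not depend on $K$. Hence $q_N^\star$ hides the key, and it is useless by Proposition B.2(b). ∎
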